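# EXPLICIT SOLUTION FORMULAS FOR GENERIC COUPLED SYLVESTER-TRANSPOSE MATRIX EQUATIONS OVER BISYMMETRIC OR SKEW-ANTI-SYMMETRIC MATRICES: THE THRESHOLDS 1/6 AND 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ma solved by iteration a system of three coupled matrix equations with $m\times m$ right-hand sides $G_i$ and $n\times n$ bisymmetric or skew-anti-symmetric unknowns. We ask when a solution can instead be written as a short sum of terms $PG_iQ$. For generic coefficients and a fixed ratio $m/n$, the number of terms needed stays bounded as $n$ grows if and only if $m/n<1/6$ or $m/n>3/2$. In these ranges, for large $n$, a direct algorithm solves the consistent system in $O((m+n)^3)$ exact arithmetic operations. Strictly between the thresholds, every formula has $\Omega(n)$ terms. Finally, for $n=2m$ we drop genericity: every bisymmetric system that is solvable for all right-hand sides needs $\Omega(\sqrt n)$ terms, whereas one term can suffice over skew-anti-symmetric matrices.

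**Keywords** Coupled Sylvester-transpose matrix equations, Bisymmetric matrix, Skew-anti-symmetric matrix, Generalized inverse, Kronecker rank.

**MSC(2010)** 15A24, 15A09, 65F05.

## 1. Introduction

Linear matrix equations are solved either by explicit formulas or by iteration. The model for the first approach is the result of Penrose [7] that a consistent equation $AXB=C$ has the solution $X=A^\dagger CB^\dagger$. Baksalary and Kala [1] gave a formula of the same kind for
$$AXB+CYD=E,$$
and Wang [13] gave such formulas for bisymmetric solutions of one-sided equations. In these formulas the number of terms does not depend on the size of the matrices.

For the Sylvester equation
$$AX-XB=C,$$
de Souza and Bhattacharyya [4] expressed the solution through Krylov matrices, and here the number of terms grows with the size. Tyrtyshnikov [11] found the sharp bound for the Kronecker rank of the inverse of a sum of two Kronecker products. Special operators whose inverses have few terms were studied in [2, 6]. Cubic direct methods exist for nonsingular systems with square coefficients and two terms per equation [5]. For general equations with more terms, Voet [12] records the existence of such a method as an open question, and constructs approximate inverses with few terms.

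In [14], Yan and Ma considered the system
$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3\end{cases}\tag{1.1}$$
over bisymmetric or skew-anti-symmetric $n\times n$ matrices, with $G_i\in\mathbb R^{m\times m}$. Their modified conjugate gradient (MCG) method terminates within $3m^2+1$ steps, which gives an operation count of $O(n^5)$ when $m$ is proportional to $n$.

Here we ask for which shapes $(m,n)$ this iteration can be replaced by a short formula. Since the unknowns are symmetric, (1.1) is the case $p=q=3$ of
$$\mathcal L(X)_i:=\sum_{j=1}^qA_{ij}X_jB_{ij}=G_i,\qquad i=1,\dots,p,\tag{1.2}$$
where $A_{ij}\in\mathbb R^{m\times n}$, $B_{ij}\in\mathbb R^{n\times m}$ and $n\ge2$.

In (1.1) the numbers of scalar equations and unknowns balance near $m/n=1/2$, but the answer changes at two other ratios. Let $\delta$ be the distance from $m/n$ to $\{1/6,3/2\}$. For generic coefficients, both matrix classes and $n\ge9$, we prove the following.

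| Shape | Least number of terms |
|---|---|
| $m/n\notin[1/6,3/2]$ and $\delta\ge n^{-1/2}$ | $\Theta(1+1/\delta)$ |
| $m/n\in[1/6,3/2]$ | $\Omega(\delta n+\sqrt n)$ |

The lower bounds allow the matrices in the formula to depend on the coefficients in any way, and they allow the formula to select any solution. We know of no earlier determination of such thresholds.

We use the following notation. The symbol $\dagger$ denotes the Moore–Penrose inverse, and $*$ denotes the adjoint for the trace inner product. Let $S_k$ be the $k\times k$ matrix with ones on the anti-diagonal and zeros elsewhere, and put $S=S_n$, $a=\lceil n/2\rceil$, $b=\lfloor n/2\rfloor$. Fix an orthogonal matrix $(O_+\ O_-)$ with $SO_\pm=\pm O_\pm$; its two blocks have $a$ and $b$ columns. A statement holds for *generic* coefficients if it holds outside a proper algebraic subset of the coefficient space. Implied constants depend only on $p$ and $q$.

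**Definition 1.1.** For $\varepsilon=\pm1$, let $\mathbb S=\{X\in\mathbb R^{n\times n}:X^T=X=\varepsilon SXS\}$. Its elements are *bisymmetric* if $\varepsilon=1$ and *skew-anti-symmetric* if $\varepsilon=-1$. The orthogonal projection onto $\mathbb S$ is
$$\Pi(C)=\tfrac14\big(C+C^T+\varepsilon S(C+C^T)S\big).$$

We regard $\mathcal L$ as a map on $\mathbb S^q$, so that $\mathcal L^*(H)_j=\Pi\big(\sum_iA_{ij}^TH_iB_{ij}^T\big)$.

**Definition 1.2.** A *solution formula with $r$ terms* is a map
$$\mathcal F(G)_j=\Pi\Big(\sum_{i=1}^p\sum_{k=1}^rP_{ijk}G_iQ_{ijk}\Big),\qquad j=1,\dots,q,\tag{1.3}$$
that solves (1.2) whenever (1.2) is consistent over $\mathbb S$. Equivalently, $\mathcal{LFL}=\mathcal L$. The least such $r\ge1$ is denoted by $r(\mathcal L)$.

Terms $PG_i^TQ$ are covered by this definition, because $\Pi(C^T)=\Pi(C)$. We always have $r(\mathcal L)\le mn$, since the $P_{ijk}$ may run through a basis of $\mathbb R^{n\times m}$.

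Section 2 gives the direct algorithm and the upper bound. Section 3 proves the lower bound for generic coefficients, and Section 4 treats arbitrary coefficients in the nearly square case. Examples and conclusions follow in Sections 5 and 6.

## 2. The direct algorithm for solving Eq. (1.2)

We first solve an auxiliary recovery problem. The idea is to reduce it to a Sylvester equation whose solution is known on a subspace, and then to use a Krylov recursion in the spirit of [4].

Let $J$ be a symmetric matrix of order $N$ with eigenvalues $1$ and $-1$, of multiplicities $N_+\ge N_-\ge1$. Let $d\ge1$ be an integer, let $W_u\in\mathbb R^{m_u\times N}$ with $m_u\ge N_++d$ for $u=1,2$, and put $t=2\lceil N_-/d\rceil$.

Suppose that $V=(W_1^T\ W_2^T)$ has rank $N$. Write $V^\dagger=\binom{R_1}{R_2}$, and let the columns of $\binom{Z_1}{-Z_2}$ be a basis of $\ker V$. Define
$$\begin{gathered}K=W_1^TZ_1=W_2^TZ_2,\qquad E=W_1^TR_1-W_2^TR_2,\\ M=EJ,\qquad \mathcal K=(K\ \ MK\ \cdots\ M^{t-1}K).\end{gathered}\tag{2.1}$$

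**Lemma 2.1.** *For generic $W_1,W_2$, both $V$ and $\mathcal K$ have rank $N$.*

**Proof.** Replacing the basis of $\ker V$ by the matrix $I-V^\dagger V$ does not change the rank of $\mathcal K$. After this replacement, $\mathcal K$ is a rational function of $W_1,W_2$ on the set where $V$ has rank $N$. So it suffices to give one example.

Let $U_u$ be the column space of $W_u^T$. The column space of $K$ is $U_1\cap U_2$. Since $W_1^TR_1+W_2^TR_2=I$, the ranges of $I+E$ and $I-E$ lie in $U_1$ and $U_2$, respectively. If $E_0$ is any matrix with these two properties, then the range of $E-E_0$ lies in $U_1\cap U_2$. Hence replacing $E$ by $E_0$ does not change the column space of $\mathcal K$.

On $\mathbb R^s$, consider
$$J_0=S_s,\quad E_0=\operatorname{diag}(1,S_{s-1}),\quad U_1=\ker(E_0-I),\quad U_2=\ker(E_0+I)+\mathbb Re_1.$$
Then $U_1+U_2=\mathbb R^s$, $e_1\in U_1\cap U_2$, and $E_0$ has the two range properties. Also $E_0J_0e_k=e_{k+1}$ for $k<s$, so the first $s$ Krylov vectors of $e_1$ span $\mathbb R^s$. If $s=2h$, both eigenvalues of $J_0$ have multiplicity $h$, and $\dim U_u\le h+1$. If $s=1$, then $J_0=1$ and $\dim U_u=1$.

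Write $N_-$ as a sum of at most $d$ positive integers $h\le t/2$. Take the direct sum of the corresponding blocks of order $2h$ and of $N_+-N_-$ blocks of order $1$. After an orthogonal change of basis, the resulting $J_0$ equals $J$. Moreover $\dim U_u\le N_++d\le m_u$, so there are matrices $W_u$ with these row spaces. For them, $V$ and $\mathcal K$ have rank $N$. □

Let $u\mapsto\bar u$ be one of the two permutations of $\{1,2\}$. Put $\eta=1$ if it is the exchange and $\eta=-1$ if it is the identity. Given $\theta=\pm1$, we want to recover a matrix $\mathbf X$ from $\Gamma_1,\Gamma_2$, knowing that
$$\mathbf XJ=\theta J\mathbf X,\qquad W_u\mathbf XW_{\bar u}^T=\Gamma_u\quad(u=1,2).\tag{2.2}$$

**Algorithm 2.1.**

**Step 1** Compute $R_u$, $Z_u$, the matrices (2.1), and $M'=\eta\theta E^TJ$.

**Step 2** Compute
$$Y_0=R_1^T\Gamma_1Z_{\bar1}+R_2^T\Gamma_2Z_{\bar2},\qquad \Psi=2\eta\,(R_2^T\Gamma_2R_{\bar2}-R_1^T\Gamma_1R_{\bar1})J.$$

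**Step 3** For $k=0,\dots,t-2$, compute $Y_{k+1}=M'Y_k+\Psi(M^kK)$.

**Step 4** Output $(Y_0\ \cdots\ Y_{t-1})\mathcal K^\dagger$.

**Lemma 2.2.** *Suppose that $V$ and $\mathcal K$ have rank $N$ and that $\mathbf X$ satisfies (2.2). Then Algorithm 2.1 outputs $\mathbf X$, and*
$$\mathbf X=\sum_{u=1}^2\sum_{l=0}^{t-1}(M')^lR_u^T\,\Gamma_u\,Q_{ul},\tag{2.3}$$
*where the matrices $Q_{ul}$ do not depend on $\mathbf X$.*

**Proof.** Put $E_u=W_u^TR_u$, so that $E_1+E_2=I$ and $E=E_1-E_2$. Then
$$\mathbf XK=\sum_uE_u^T\mathbf XW_{\bar u}^TZ_{\bar u}=Y_0.$$
With $x_{uv}=E_u^T\mathbf XE_v$, we have
$$\mathbf XE=x_{11}-x_{12}+x_{21}-x_{22},\qquad E^T\mathbf X=x_{11}+x_{12}-x_{21}-x_{22}.$$
For either permutation it follows that $\mathbf XE-\eta E^T\mathbf X=2\eta(x_{2\bar2}-x_{1\bar1})$. Now use $x_{u\bar u}=R_u^T\Gamma_uR_{\bar u}$ and multiply on the right by $J$. This gives
$$\mathbf XM=M'\mathbf X+\Psi.$$
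By induction $Y_k=\mathbf XM^kK$, so the output is $\mathbf X\mathcal K\mathcal K^\dagger=\mathbf X$.

Each $Y_k$ is a sum of terms $(M')^lR_u^T\Gamma_uQ$ with $l\le k$ and $Q$ independent of $\mathbf X$. Collecting the terms with the same $u$ and $l$ gives (2.3). □

**Theorem 2.1.** *Let the coefficients of (1.2) be generic, and let $\varepsilon=\pm1$.*

1. *If $d:=m-qa\ge1$, then $\mathcal L$ is injective and $r(\mathcal L)\le4\lceil qb/d\rceil$.*
2. *If $d:=b-pm\ge1$, then $\mathcal L$ is surjective and $r(\mathcal L)\le4\lceil pm/d\rceil$.*

*In both cases, a solution of a consistent system can be computed from the coefficients and $G$ in $O((m+n)^3)$ exact arithmetic operations.*

**Proof.** (1) Take
$$\mathbf X=\operatorname{diag}(X_1,\dots,X_q),\qquad J=\operatorname{diag}(S,\dots,S),\qquad\theta=\varepsilon,$$
$$W_1=(A_{11}\ \cdots\ A_{1q}),\qquad W_2=(B_{11}^T\ \cdots\ B_{1q}^T),$$
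and let the bar be the exchange. Here $N_+=qa$ and $N_-=qb$. If $\mathcal L(X)=G$, then (2.2) holds with $\Gamma_1=G_1$ and $\Gamma_2=G_1^T$. By Lemmas 2.1 and 2.2, $X$ is determined by $G$. Applying $\Pi$ to the diagonal blocks of (2.3) gives a formula with $2t$ terms.

(2) We recover $H=(H_1,\dots,H_p)$ from $\mathcal L^*(H)$. Put $\mathbf H=\operatorname{diag}(H_1,\dots,H_p)$ and
$$\mathbf X=\begin{pmatrix}0&\mathbf H\\ \mathbf H^T&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\theta=-1,$$
so that $N_\pm=pm$. Rename the indices $1,2$ as $+,-$, and take
$$W_u=O_u^T(A_{11}^T\ \cdots\ A_{p1}^T\ \ B_{11}\ \cdots\ B_{p1}),\qquad\bar u=\varepsilon u.$$
Both $W_u$ have at least $b=N_++d$ rows. With $C=\sum_iA_{i1}^TH_iB_{i1}^T$, we have
$$\Gamma_u=O_u^T(C+C^T)O_{\bar u}=2\,O_u^T\mathcal L^*(H)_1O_{\bar u}.$$
Thus (2.3) gives $H_i=\sum_{k=1}^{2t}P_{ik}^T\mathcal L^*(H)_1Q_{ik}^T$, with matrices $P_{ik},Q_{ik}$ independent of $H$. This says that $\mathcal F^*\mathcal L^*=I$ for
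$$\mathcal F(G)=\Big(\Pi\Big(\sum_{i,k}P_{ik}G_iQ_{ik}\Big),0,\dots,0\Big).$$
Hence $\mathcal{LF}=I$.

It remains to count operations. In both cases $K$ has $m_1+m_2-N\le2d+q$ columns, so $\mathcal K$ has $O(m+n)$ columns. Each column of $\mathcal K$ and of the $Y_k$ costs $O((m+n)^2)$ operations. The remaining work is a bounded number of products and eliminations on matrices of order $O(m+n)$.

In case (2), the algorithm evaluates $\mathcal F^*$ by additions and by multiplications with the matrices of Step 1. Running these operations backwards with transposed matrices evaluates $\mathcal F$ at the same order of cost. □

**Remark 2.1.** The formula in case (1) uses only one equation, and the formula in case (2) uses only one unknown. One might expect that using all of them would extend the range of ratios. The next section shows that it does not.

## 3. The least number of terms for generic coefficients

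A short formula maps matrices of small rank to matrices of small rank. We shall show that generic systems do not have enough solutions of small rank for this. We begin with a description that applies to $\mathcal L$ and $\mathcal L^*$ alike.

Let $\mathcal J$ be a finite set with an involution $v\mapsto\bar v$ and positive integers $n_v$. Define
$$\mathbb V(\mathcal J)=\{(X_v)_{v\in\mathcal J}:X_v\in\mathbb R^{n_v\times n_{\bar v}},\ X_{\bar v}=X_v^T\},\qquad\operatorname{rk}X=\sum_v\operatorname{rank}X_v.$$
This space is spanned by elements with $\operatorname{rk}X\le2$.

Let $\mathcal I$ be a second such set, with sizes $m_u$. A block matrix $W=(W_{uv})$ with $W_{uv}\in\mathbb R^{m_u\times n_v}$ defines a map
$$T_W:\mathbb V(\mathcal J)\to\mathbb V(\mathcal I),\qquad T_W(X)_u=\sum_vW_{uv}X_vW_{\bar u\bar v}^T.$$
Its adjoint is $T_{W^T}$.

**Lemma 3.1.** *There are linear identifications under which $\mathcal L=T_W$ and $2\mathcal L^*=T_{W^T}$, where $|\mathcal I|=2p$, $|\mathcal J|=2q$, $m_u=m$ and $n_v\in\{a,b\}$. The map from the coefficients to $W$ is a linear bijection, and*
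$$\operatorname{rk}X=\sum_j\operatorname{rank}X_j,\qquad\operatorname{rk}G=2\sum_i\operatorname{rank}G_i.$$

**Proof.** Let $\mathcal J=\{1,\dots,q\}\times\{\pm\}$ with $\overline{(j,s)}=(j,\varepsilon s)$, and let $\mathcal I=\{1,\dots,p\}\times\{\pm\}$ with $\overline{(i,s)}=(i,-s)$. Put
$$X_{(j,s)}=O_s^TX_jO_{\varepsilon s},\qquad G_{(i,+)}=G_i,\qquad G_{(i,-)}=G_i^T,$$
$$W_{(i,+),(j,s)}=A_{ij}O_s,\qquad W_{(i,-),(j,s)}=B_{ij}^TO_s.$$
The condition $X_j=\varepsilon SX_jS$ is equivalent to $X_j=\sum_sO_sX_{(j,s)}O_{\varepsilon s}^T$. Substitution gives $\mathcal L=T_W$ and the rank formulas. The identifications preserve the inner product of the unknowns and double that of the right-hand sides, which gives $T_{W^T}=2\mathcal L^*$. □

The next proof is an incidence count of the kind used for general quiver representations by Schofield [9], whose theory Reineke [8] applied to dimension expanders.

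**Lemma 3.2.** *Let $\kappa=|\mathcal I|$, $\mu=\min m_u$ and $\nu=\max n_v$. Fix $G\in\mathbb V(\mathcal I)$ and put $g=\operatorname{rk}G$. For generic $W$, every nonzero solution of $T_W(X)=G$ satisfies*
$$\kappa\rho^2+\Big(\nu-\frac{\kappa\mu}2\Big)\rho\ \ge\ \frac{g\mu}2,\qquad\text{where }\rho=\operatorname{rk}X.\tag{3.1}$$

**Proof.** Fix $\rho\ge1$. All sets below are semialgebraic.

Symmetric blocks of rank $k$ form a set of dimension at most $k\nu$. Pairs $X_v,X_{\bar v}$ with $v\ne\bar v$ and $\operatorname{rank}X_v=k$ form a set of dimension at most $2k\nu$, and such a pair contributes $2k$ to $\operatorname{rk}X$. Hence the set $\{X:\operatorname{rk}X=\rho\}$ has dimension at most $\nu\rho$.

Fix $X$ in this set. Let $\mathbf X$ be the symmetric block matrix with $X_v$ in position $(v,\bar v)$ and zeros elsewhere. It has rank $\rho$, so $\mathbf X=U\Omega U^T$, where $U$ has $\rho$ independent columns and $\Omega$ is nonsingular. Let $W_u$ be the $u$-th block row of $W$, and put $P_u=W_uU\in\mathbb R^{m_u\times\rho}$. The linear map $W\mapsto(P_u)_u$ is surjective, and $T_W(X)=G$ becomes
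$$P_u\Omega P_{\bar u}^T=G_u,\qquad u\in\mathcal I.\tag{3.2}$$

Consider the solutions of (3.2) with prescribed ranks $t_u=\operatorname{rank}P_u$, and let $g_u=\operatorname{rank}G_u$. Sylvester's rank inequality gives $t_u+t_{\bar u}\le\rho+g_u$. Summing over $u$, we obtain
$$\sum_ut_u\le(\kappa\rho+g)/2.$$
The column space of $P_u$ contains that of $G_u$. So $P_u=(C_u\ D_u)N_u$, where the columns of $C_u$ are a fixed basis of the column space of $G_u$, the matrix $D_u$ is $m_u\times(t_u-g_u)$, and $N_u$ is $t_u\times\rho$. Thus $P_u$ lies in a set of dimension at most $m_u(t_u-g_u)+\rho^2$. The corresponding set of matrices $W$ therefore has codimension at least
$$\sum_u\big(m_u(\rho-t_u+g_u)-\rho^2\big)\ \ge\ \mu\,\frac{\kappa\rho+g}2-\kappa\rho^2.$$

If (3.1) fails for $\rho$, this codimension exceeds $\nu\rho$. Then the set of pairs $(X,W)$ with $\operatorname{rk}X=\rho$ and $T_W(X)=G$ has smaller dimension than the space of all $W$. Its projection to that space lies in a proper algebraic subset. Only finitely many values of $\rho$ occur, so the lemma follows. □

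**Lemma 3.3.** *For generic coefficients, the number $R=10pq\,r(\mathcal L)$ satisfies both of the following:*
$$2pR\ge pm-a\quad\text{or}\quad2qR^2+(m-qb)R\ge b/2;\tag{3.3}$$
$$2qR\ge qb-m\quad\text{or}\quad2pR^2+(a-pm)R\ge m/2.\tag{3.4}$$

**Proof.** Fix nonzero $X^0$ and $G^0$ with $\operatorname{rk}\le2$. Choose the coefficients so that Lemma 3.2 holds for $T_W$ with the right-hand sides $0$ and $G^0$, and for $T_{W^T}$ with the right-hand sides $0$ and $2X^0$.

Let $\mathcal F$ be a formula with $r=r(\mathcal L)$ terms. Its adjoint is $\mathcal F^*(X)_i=\sum_{j,k}P_{ijk}^TX_jQ_{ijk}^T$. Since $\operatorname{rank}\Pi(C)\le4\operatorname{rank}C$, we have
$$\begin{aligned}\operatorname{rk}\mathcal LX&\le2p\operatorname{rk}X,&\qquad\operatorname{rk}\mathcal F^*X&\le2pr\operatorname{rk}X,\\ \operatorname{rk}\mathcal L^*G&\le2q\operatorname{rk}G,&\operatorname{rk}\mathcal FG&\le2qr\operatorname{rk}G.\end{aligned}$$

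Suppose that $2pR<pm-a$. By (3.1) with $g=0$, every nonzero element of $\ker\mathcal L$ has $\operatorname{rk}\ge(pm-a)/(2p)>R$. If $\operatorname{rk}X\le2$, then $X-\mathcal{FL}X$ lies in $\ker\mathcal L$ and has $\operatorname{rk}\le2+8pqr\le R$, so it is zero. Such $X$ span $\mathbb S^q$, and therefore $\mathcal{FL}=I$.

Taking adjoints, we see that $H=\mathcal F^*X^0$ solves $\mathcal L^*H=X^0$. Its rank $\rho=\operatorname{rk}H$ satisfies $1\le\rho\le R$. Lemma 3.2 for $T_{W^T}$, with $(\kappa,\mu,\nu)=(2q,b,m)$, gives
$$\rho\,(2q\rho+m-qb)\ge b/2.$$
Both factors are positive and increase with $\rho$, so we may replace $\rho$ by $R$. This proves (3.3).

Now suppose that $2qR<qb-m$. Then $\ker\mathcal L^*$ has no nonzero element with $\operatorname{rk}\le R$. The same argument, applied to $\mathcal L^*\mathcal F^*\mathcal L^*=\mathcal L^*$, gives $\mathcal F^*\mathcal L^*=I$. Hence $X=\mathcal FG^0$ solves $\mathcal LX=G^0$, and $1\le\operatorname{rk}X\le R$. Lemma 3.2 with $(\kappa,\mu,\nu)=(2p,m,a)$ proves (3.4). □

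**Theorem 3.1.** *Let $pq\ge2$ and $\varepsilon=\pm1$. Let $\delta$ be the distance from $m/n$ to the nearer endpoint of the interval $\Lambda=[1/(2p),\,q/2]$. There is a constant $c>0$, depending only on $p$ and $q$, such that the following hold for generic coefficients.*

1. *If $m/n\in\Lambda$, then $r(\mathcal L)\ge c(\delta n+\sqrt n)$.*
2. *If $m/n\notin\Lambda$, then $r(\mathcal L)\ge c\min\{1+1/\delta,\sqrt n\}$. If also $\delta n\ge q$, then $r(\mathcal L)\le4(1+q/\delta)$.*

*In particular, at a fixed ratio $m/n$, the generic value of $r(\mathcal L)$ stays bounded as $n\to\infty$ if and only if $m/n\notin\Lambda$. For the system (1.1), $\Lambda=[1/6,3/2]$.*

**Proof.** We start with the upper bound, so let $\delta n\ge q$. To the right of $\Lambda$ we have $m-qa\ge\delta n-q/2\ge\delta n/2$. To the left of $\Lambda$ we have $b-pm\ge p\delta n-1/2\ge\delta n/2$ and $pm\le n/2$. In both cases Theorem 2.1 gives $r(\mathcal L)\le4(1+q/\delta)$.

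For the lower bounds, recall that $r(\mathcal L)\ge1$. After decreasing $c$, we may assume that $n$ is large, and in case (2) that $\delta\le1/(4p)$. Then $m\ge n/(4p)$ in both cases. Put $\sigma=-1$ in case (1) and $\sigma=1$ in case (2).

Suppose that the nearer endpoint is $q/2$. Then
$$pm-a\ge\frac{(pq-1)n}4-\frac12,\qquad m-qb\le\sigma\delta n+\frac q2.$$
The first alternative in (3.3) gives $R=\Omega(n)$, which implies both lower bounds. Since $R\ge1$ and $b\ge n/3$, the second alternative gives
$$3qR^2+\sigma\delta nR\ge n/6.\tag{3.5}$$

Suppose instead that the nearer endpoint is $1/(2p)$. Then
$$qb-m\ge\frac{(pq-1)n}{4p}-\frac q2,\qquad a-pm\le\sigma p\delta n+\frac12.$$
The first alternative in (3.4) again gives $R=\Omega(n)$, and the second gives
$$3R^2+\sigma\delta nR\ge n/(8p^2).\tag{3.6}$$

If $\sigma=-1$, each of (3.5) and (3.6) forces both $R=\Omega(\delta n)$ and $R=\Omega(\sqrt n)$. If $\sigma=1$, one of the two terms on the left is at least half of the right side, so $R=\Omega(\sqrt n)$ or $R=\Omega(1/\delta)$. Since $R=10pq\,r(\mathcal L)$, the lower bounds follow. □

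**Remark 3.1.** Nonlinear expressions are no shorter. Suppose that each $X_j$ is given by an expression built from constant matrices and the $G_i$ by sums, matrix products, transposes and inverses, with at most $r$ occurrences of the $G_i$. Suppose also that these expressions are defined, and solve (1.2) over $\mathbb S$, for all consistent $G$ near some consistent $G^0$.

Differentiate at $G^0$ in a consistent direction $\dot G$. By the product rule and $d(Y^{-1})=-Y^{-1}(dY)Y^{-1}$, each derivative is a sum of at most $r$ terms $P\dot G_iQ$ or $P\dot G_i^TQ$. These derivatives lie in $\mathbb S$ and solve (1.2) for $\dot G$. Hence $r\ge r(\mathcal L)$.

## 4. The nearly square case with arbitrary coefficients

So far the two matrix classes have behaved alike. They differ when the coefficients may be chosen specially. We need the following inequality, conjectured by Cadney, Huber, Linden and Winter [3] and proved by Song, Chen, Sun and Hu.

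**Lemma 4.1** ([10]). *Let $r_{12},r_{13},r_{14}$ be the ranks of the matrices obtained from a four-index array by grouping its indices as $12|34$, $13|24$ and $14|23$. Then $r_{12}\le r_{13}r_{14}$. In particular, if a linear map on matrices is both a sum of $r_1$ terms $G\mapsto PGQ$ and a sum of $r_2$ terms $G\mapsto PG^TQ$, then its rank is at most $r_1r_2$.*

**Theorem 4.1.** *Let $\varepsilon=1$, $p=q$ and $n\in\{2m-1,2m\}$. For every choice of coefficients for which $\mathcal L$ is surjective,*
$$r(\mathcal L)\ge\sqrt{m/(6p^3)}.$$
*For such coefficients and almost every right-hand side, the MCG method of [14], started from zero, needs $\Omega(\log n)$ steps to terminate exactly.*

**Proof.** Let $\mathcal F$ be a formula with $r$ terms. Surjectivity gives $\mathcal{LF}=I$. Splitting
$$\Pi(C)=\tfrac14(C+SCS)+\tfrac14(C^T+SC^TS)$$
in (1.3), we obtain $I=\mathcal P+\mathcal N$. Here $\mathcal P$ and $\mathcal N$ are $p\times p$ block operators. Each block of $\mathcal P$ is a sum of $2pr$ terms $G\mapsto PGQ$, and each block of $\mathcal N$ is a sum of $2pr$ terms $G\mapsto PG^TQ$.

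The operator $\mathcal P-\mathcal N$ arises from $\mathcal{LF}$ when $\Pi$ is replaced by the projection onto the skew-symmetric matrices that commute with $S$. Since $a,b\le m$, it follows that
$$\operatorname{rank}(\mathcal P-\mathcal N)\le p\binom a2+p\binom b2\le pm(m-1).$$
But $\mathcal P-\mathcal N=I-2\mathcal N$ acts on a space of dimension $pm^2$. So $\operatorname{rank}\mathcal N\ge pm$, and some block of $\mathcal N$ has rank at least $m/p$.

Since $\mathcal N=I-\mathcal P$, this block is also a sum of at most $2pr+1$ terms $G\mapsto PGQ$. Lemma 4.1 gives
$$m/p\le2pr(2pr+1)\le6p^2r^2.$$

After $k$ steps, the MCG residual is $\varphi(\mathcal{LL}^*)G$, where $\varphi(x)=1-x\psi(x)$ and $\psi$ is a polynomial of degree less than $k$. Almost every $G$ has a nonzero component in each eigenspace of $\mathcal{LL}^*$. For such $G$, a zero residual implies $\varphi(\mathcal{LL}^*)=0$, so $\mathcal L^*\psi(\mathcal{LL}^*)$ is a solution formula.

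Each block of $\mathcal{LL}^*$ has $4p$ terms, counting transposed ones. So this formula has at most $p\sum_{l<k}(4p^2)^l\le(4p^2)^k$ terms. Together with the first part and $k\ge1$, this gives $k=\Omega(\log n)$. □

## 5. Examples

The following examples are exact; no floating-point experiments are reported.

**Example 5.1.** Consider (1.1) with generic coefficients and $n$ divisible by $8$. For $m=2n$ and for $m=n/8$, Theorem 2.1 gives $r(\mathcal L)\le12$, however large $n$ is. For $m=n$, either alternative in (3.3) gives $R\ge n/12$, so $r(\mathcal L)\ge n/1080$.

The three test problems in [14] have ratios $1$, $6/5$ and $4/3$. At each of these ratios, independent uniformly distributed coefficient entries give $r(\mathcal L)=\Omega(n)$ with probability one.

**Example 5.2.** The hypothesis of Theorem 4.1 can be satisfied. Let $n=2m-1$, $C=\binom{I_{m-1}}0$ and $D=(0\ \ I_{m-1})$. Take $A_{ii}=O_+^T+CO_-^T$ and $B_{ii}=O_++O_-D$, with all other coefficients zero. Each equation becomes
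$$X_++CX_-D=G,$$
where $X_+$ and $X_-$ are symmetric, of orders $m$ and $m-1$.

Let $f(y,z)=\sum_{k,l}(X_-)_{kl}y^kz^l$. If $G=0$, then both $f$ and $zf$ are symmetric polynomials, so $f=0$ and $X_\pm=0$. There are $m^2$ scalar unknowns in each equation, so $\mathcal L$ is bijective. For $n=2m$, appending a zero column to $C$ and a zero row to $D$ gives a surjective $\mathcal L$.

**Example 5.3.** Theorem 4.1 fails over skew-anti-symmetric matrices. Let $n=2m$, $A_{ii}=O_+^T$ and $B_{ii}=O_-$, with all other coefficients zero. Then
$$X_i=\Pi(2O_+G_iO_-^T)$$
solves the system for every $G$. Also $\mathcal{LL}^*=\frac12I$, so the MCG method terminates in one step.

## 6. Conclusions

For generic coefficients and a fixed ratio $m/n$, the system (1.1) has a solution formula of bounded length exactly when $m/n\notin[1/6,3/2]$. In that range a cubic direct algorithm can replace the iteration. At $n=2m$, special coefficients give a surjective system with a one-term formula over skew-anti-symmetric matrices, while no surjective bisymmetric systems have formulas of bounded length.

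Inside the interval, the exact order of $r(\mathcal L)$ between $n$ and $n^2$ remains open. Our bounds on $r(\mathcal L)$ concern exact formulas, and do not exclude fast approximate methods or fast algorithms that reuse intermediate results. We have not analyzed the numerical stability of Algorithm 2.1.

## References

[1] J. K. Baksalary and R. Kala, *The matrix equation $AXB+CYD=E$*, Linear Algebra Appl., 1980, 30, 141–147.

[2] N. Boudi and J. Bračič, *On the invertibility of elementary operators*, arXiv:1312.1307.

[3] J. Cadney, M. Huber, N. Linden and A. Winter, *Inequalities for the ranks of multipartite quantum states*, Linear Algebra Appl., 2014, 452, 153–171.

[4] E. de Souza and S. P. Bhattacharyya, *Controllability, observability and the solution of $AX-XB=C$*, Linear Algebra Appl., 1981, 39, 167–188.

[5] F. De Terán, B. Iannazzo, F. Poloni and L. Robol, *Nonsingular systems of generalized Sylvester equations: an algorithmic approach*, arXiv:1709.03783.

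[6] I. Oseledets, E. Tyrtyshnikov and N. Zamarashkin, *Matrix inversion cases with size-independent tensor rank estimates*, Linear Algebra Appl., 2009, 431, 558–570.

[7] R. Penrose, *A generalized inverse for matrices*, Proc. Cambridge Philos. Soc., 1955, 51, 406–413.

[8] M. Reineke, *Dimension expanders via quiver representations*, arXiv:2202.07334.

[9] A. Schofield, *General representations of quivers*, Proc. London Math. Soc., 1992, 65, 46–64.

[10] Z. Song, L. Chen, Y. Sun and M. Hu, *A complete picture of the four-party linear inequalities in terms of the 0-entropy*, IEEE Trans. Inform. Theory, 2023, 69.

[11] E. Tyrtyshnikov, *Tensor ranks for the inversion of tensor-product binomials*, J. Comput. Appl. Math., 2010, 234, 3170–3174.

[12] Y. Voet, *Preconditioning techniques for generalized Sylvester matrix equations*, arXiv:2307.07884.

[13] Q. Wang, *Bisymmetric and centrosymmetric solutions to systems of real quaternion matrix equations*, Comput. Math. Appl., 2005, 49, 641–650.

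[14] T. Yan and C. Ma, *An iterative algorithm for solving a class of generalized coupled Sylvester-transpose matrix equations over bisymmetric or skew-anti-symmetric matrices*, J. Appl. Anal. Comput., 2020, 10.
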